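# THE COST OF AN UNKNOWN TAIL IN ESTIMATING AN ENDPOINT

Claude

*Autonomous unpublished manuscript*

Suppose a distribution function is regularly varying with index $\alpha$ at a finite lower endpoint. Smith (1987) concluded that, for $\alpha\le2$, nothing is lost in estimating the endpoint when the shape of the distribution is unknown. We determine when this is true, calling an estimator efficient if it has the optimal limit law of a smooth, fully specified location model. For $\alpha<1$, one explicit estimator, which does not use $\alpha$, is efficient on the whole domain of attraction. For $1\le\alpha<2$ it is efficient once it is given a bound, however slowly decreasing, on the order of the remainder. We prove that no procedure can be efficient without such a bound. For $\alpha=2$ the conclusion is false: with a remainder $O(x^\beta)$, the highest efficiency that can be guaranteed is exactly $\beta/(1+\beta)$. At this index, full efficiency is attainable when the unknown factor is analytic, but not when it is only infinitely differentiable. For $\alpha>2$ our estimator has the optimal rate under every given remainder bound.

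*AMS subject classifications.* Primary 62G32, 62G20; secondary 62F12.

*Key words and phrases.* Adaptive estimation, endpoint, extreme value theory, Pitman estimator, slow variation with remainder.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations from a distribution function $F$ with finite lower endpoint $\theta$, and suppose that

$$F(\theta+x)=x^\alpha L(x),\qquad x>0, \tag{1.1}$$

where $\alpha>0$ and $L$ is slowly varying at 0. Equivalently, $-X_1$ is in the domain of attraction of the extreme value law $\Psi_\alpha$. The sample minimum exceeds $\theta$ by an amount of order $a_n=F^{-1}(1/n)-\theta$.

When $F$ is smooth and known apart from its location, the estimation of $\theta$ is well understood. The problem is regular for $\alpha>2$. The case $\alpha=2$ was solved by Woodroofe (1972) and Weiss and Wolfowitz (1973). For $\alpha<2$ the limit laws are not normal and estimators of Pitman's type are optimal [Woodroofe (1974), Ibragimov and Has'minskii (1981)].

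Smith (1987, Sections 6 and 7) asked what is lost when $L$ is unknown, and concluded that for $\alpha\le2$ the answer is nothing. His final section left open the optimality of threshold estimators among all statistical procedures. Two problems come out of this work.

PROBLEM 1. *How much must be known about $L$?* For $\alpha<2$, Smith assumed a twice differentiable expansion $L(x)=C\{1+Dx^\beta+o(x^\beta)\}$ and restricted the threshold in terms of $\beta$. He recorded a suggestion of N. H. Bingham for extending the argument towards arbitrary regularly varying $F$. Is (1.1) by itself enough? If not, what is?

PROBLEM 2. *The boundary case.* For $\alpha=2$, Smith's estimator based on $N$ exceedances has asymptotic variance $a_n^2/\log N$. He identified this with the variance for known $L$, and inferred that there is no loss of information and no optimal $N$. Woodroofe's variance is, however, $a_n^2/\log n$. Can some other estimator close the gap?

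One estimator will serve for both problems. Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics. For an integer $k\le n/4$, form the preliminary estimates

$$r_k=\frac{X_{(4k)}-X_{(2k)}}{X_{(2k)}-X_{(k)}},\qquad \hat\alpha=\frac{\log2}{\log r_k},\qquad \hat\lambda=\frac{\hat\alpha k(r_k-1)}{X_{(2k)}-X_{(k)}}, \tag{1.2}$$

which are of the type used by Pickands (1975) and Dekkers and de Haan (1989). Define $\hat\theta_n$ to be the median of the probability density proportional to

$$e^{\hat\lambda\vartheta}\prod_{i=1}^k\left(X_{(i)}-\vartheta\right)^{\hat\alpha-1},\qquad \vartheta<X_{(1)}. \tag{1.3}$$

If $X_{(1)}=X_{(2)}$, $X_{(k)}=X_{(2k)}$ or $r_k\le1$, put $\hat\theta_n=X_{(1)}$. Thus $\hat\theta_n$ is Pitman's (1939) estimator under absolute error, computed as if the $k$ smallest observations were a gamma sample. The integer $k$ will be determined by a function $\phi$ that bounds the order of the remainder in (1.1).

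Our answers fall into four cases.

1. For $\alpha<1$, $\hat\theta_n$ has the limit law of the smooth, fully specified model under (1.1) alone. Neither a density nor a remainder condition is needed.
2. For $1\le\alpha<2$, the same holds if the remainder is $O(\phi)$, where $\phi$ may tend to 0 arbitrarily slowly. Some bound is indispensable. Any estimator that is efficient at all smooth laws which are exact powers near $\theta$ is, at some other smooth law satisfying (1.1), infinitely worse than the sample minimum along a subsequence.
3. For $\alpha=2$, the smallest variance that can be guaranteed under a remainder $O(\phi)$ is $a_n^2/\log N_n$. Here $N_n$ is essentially the largest number of exceedances that Smith's theorem allows. When $L(x)=C+O(x^\beta)$, the corresponding efficiency is $\beta/(1+\beta)$.
4. For $\alpha>2$, $\hat\theta_n$ has the optimal rate under a remainder $O(\phi)$, and no estimator is $n^{1/2}$-consistent throughout that class.

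For $\alpha\le2$ these results give a necessary and sufficient condition for efficient estimation over any union of remainder classes (Corollary 5.2).

Many endpoint estimators have been studied for unknown $L$. They include those of Hall (1982), Smith and Weissman (1985), Hall and Wang (2005), Peng and Qi (2009), Fraga Alves, Neves and Rosário (2017) and Wang, Peng, Qi and Xu (2019). Hall and Wang's is also Bayesian in spirit. That literature gives consistency and limit laws for particular estimators, whereas our main concern is what any estimator can achieve. Janssen and Reiss (1988) compared fully specified location models with their extreme value limits. Lower bounds for estimating the index are due to Hall and Welsh (1984) and Drees (1998).

In regular models our question is that of adaptive estimation [Stone (1975), Bickel (1982)], and Ritov and Bickel (1990) showed that an information bound need not be attainable. Compton and Valiant (2025) studied adaptation in location problems without regularity conditions, at the level of rates. Our lower bounds borrow two ideas. One is the superposition of perturbations at widely separated scales, as in Devroye (1983). The other is that too good a performance at one law forces a bad one nearby, as in Brown and Low (1996).

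Section 2 sets out the conditions and the efficient limit law. Sections 3 and 4 treat $\alpha<2$ and $\alpha\ge2$, and Section 5 gives the necessary and sufficient condition. The lower bounds are proved in Section 6. Smooth factors and a data-based choice of $k$ are considered in Section 7, and Section 8 contains some final remarks.

Throughout, an estimator means a sequence of possibly randomised estimators, and in the lower bounds it may depend on $\alpha$ and $\phi$. Limits in the theorems are taken with $F$ fixed. We write $\|\cdot\|$ for total variation distance and $\Phi$ for the standard normal distribution function. The uniform convergence theorem, Potter's bounds and Karamata's theorem are used as given in Bingham, Goldie and Teugels (1987), Chapter 1.

**2. Remainder conditions and the efficient limit law.** Put

$$Q(p)=F^{-1}(p)-\theta,\qquad \ell(p)=\log\{p^{-1/\alpha}Q(p)\},\qquad \omega_F(p)=\sup_{p/2\le q\le p}|\ell(q)-\ell(p)|.$$

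Condition (1.1) is equivalent to $\omega_F(p)\to0$ as $p\to0$. We denote the class of such $F$ by $\mathscr D_\alpha$.

A *remainder function* is a positive nondecreasing function $\phi$ on $(0,1]$ with $\phi(0+)=0$. Define

$$\mathscr D_\alpha(\phi)=\{F\in\mathscr D_\alpha:\ \omega_F(p)=O(\phi(p))\text{ as }p\to0\}.$$

This is the quantile form of condition SR1 of Goldie and Smith (1987). Every member of $\mathscr D_\alpha$ lies in some $\mathscr D_\alpha(\phi)$. Unless otherwise stated, $\hat\theta_n$ is computed with $k=\lfloor N_n/5\rfloor$, where

$$N_n=\max\{N\le n:\ N^{1/2}\phi(N/n)\le1\}. \tag{2.1}$$

Note that $N_n\to\infty$ and $N_n/n\to0$. The choice $\phi(p)=p^{\beta/\alpha}$ corresponds to $L(x)=C+O(x^\beta)$ and gives $N_n\sim n^{2\beta/(\alpha+2\beta)}$.

We need two subclasses of $\mathscr D_\alpha$. The *smooth* class $\mathscr S_\alpha$ consists of the laws with a density $f(x-\theta)$, where $f$ is positive and continuously differentiable on $(0,\infty)$ and

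$$\lim_{x\downarrow0}\frac{xf'(x)}{f(x)}=\alpha-1,\qquad I(x)=\int_x^\infty\frac{f'^2}{f}<\infty\quad(x>0).$$

The *pure* class $\mathscr P_\alpha$ consists of the members of $\mathscr S_\alpha$ for which $f$ is infinitely differentiable on $(0,\infty)$ and $L$ is constant near 0. It is contained in every $\mathscr D_\alpha(\phi)$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process. We place all sample sizes on one probability space by writing

$$X_{(i)}=\theta+Q(\Gamma_i/\Gamma_{n+1}). \tag{2.2}$$

The variables $Y_i=\Gamma_i^{1/\alpha}$ form a Poisson process of intensity $\alpha y^{\alpha-1}$. Define

$$\Delta(y)=\alpha y^{\alpha-1}-(\alpha-1)\sum_{Y_i\le y}Y_i^{-1}.$$

For $y\ge1$, $\Delta(y)-\Delta(1)$ is a compensated Poisson sum with bounded jumps and variance $\alpha(\alpha-1)^2\int_1^yx^{\alpha-3}dx$. Hence $\Delta(y)$ has an almost sure limit $\Delta$ when $\alpha<2$, while

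$$\frac{\Delta(k^{1/2})}{(\log k)^{1/2}}\to_d\mathscr N(0,1)\quad(\alpha=2),\qquad \Delta(k^{1/\alpha})=O_p(k^{1/2-1/\alpha})\quad(\alpha>2). \tag{2.3}$$

For $\alpha<2$, let $Z(t)=0$ for $t\ge Y_1$ and

$$Z(t)=\exp\Big[\Delta t+(\alpha-1)\sum_{i=1}^\infty\{\log(1-t/Y_i)+t/Y_i\}\Big],\qquad t<Y_1.$$

This function is integrable. For $\alpha<1$ it equals $\prod(1-t/Y_i)^{\alpha-1}$, and for $\alpha=1$ it equals $e^t$. For $1<\alpha<2$ it is log-concave, and $(\log Z)'(t)\to\infty$ as $t\to-\infty$ because $\sum Y_i^{-1}=\infty$. Let $\Pi$ be the probability measure with density proportional to $Z$, and let $\xi$ be its unique median.

The next proposition identifies the law of $\xi$ as the standard of comparison. Its substance is due to Ibragimov and Has'minskii (1981). We give a proof because our conditions differ and because we need the last assertion.

PROPOSITION 2.1. *Let $\alpha<2$ and $F\in\mathscr S_\alpha$. Let $\Pi_n$ have density proportional to*

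$$Z_n(t)=\prod_{i=1}^n\frac{f(X_i-\theta-ta_n)}{f(X_i-\theta)}.$$

(a) *$\|\Pi_n-\Pi\|\to_p0$.*

(b) *Let $\tilde\theta_n$ be location equivariant and put $T_n=(\tilde\theta_n-\theta)/a_n$. Every subsequential limit in distribution $T$ of $T_n$ satisfies $E|T|\ge E|\xi|$. If $T_n\to_d\xi$, then $T_n-\xi\to_p0$.*

PROOF. Take $\theta=0$. Fix $M$ and $R>2M$, and let $|t|\le M$. Let $Z_n^R(t)$ be the likelihood ratio for the sample censored at $Ra_n$. Then $EZ_n^R(t)\le1$, and $Z_n(t)$ is $Z_n^R(t)$ times the likelihood ratio for the conditional law of the observations above $Ra_n$. The Hellinger bound for product measures gives

$$E|Z_n(t)-Z_n^R(t)|\le C\Big[n\int_{Ra_n}^\infty\{f^{1/2}(x-ta_n)-f^{1/2}(x)\}^2dx\Big]^{1/2}\le CM\{na_n^2I(Ra_n/2)\}^{1/2}.$$

By Karamata's theorem, $I(x)=O(F(x)/x^2)$. So the upper limit of the right side is at most a constant times $MR^{\alpha/2-1}$.

We have $na_nf(a_ny)\to\alpha y^{\alpha-1}$, both locally uniformly on $(0,\infty)$ and in $L^1$ on bounded intervals. Therefore $Z_n^R$ converges almost surely in $L^1[-M,M]$. When $R>Y_1$, the limit is

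$$\exp\{R^\alpha-(R-t)^\alpha\}\prod_{Y_i\le R}(1-t/Y_i)^{\alpha-1}\,1\{t<Y_1\}.$$

This tends to $Z$ in $L^1[-M,M]$ as $R\to\infty$, since $R^\alpha-(R-t)^\alpha=\alpha R^{\alpha-1}t+o(1)$. Hence $Z_n\to Z$ in $L^1[-M,M]$, in probability.

Pitman's identity states that, for equivariant estimators and $w\ge0$,

$$Ew(T_n)=E\int w(T_n-t)\,\Pi_n(dt). \tag{2.4}$$

Applied to the sample minimum, it gives $E\Pi_n\{|t|>2M\}\le2P(X_{(1)}>Ma_n)$. This tightness completes the proof of (a).

For (b), pass to a subsequence along which $(T_n,\Pi)\to_d(T,\Pi)$. Use (2.4) with $w(x)=\min(|x|,M)$, and let first $n$ and then $M$ tend to infinity. We obtain

$$E|T|=E\int|T-t|\,\Pi(dt)\ge E\int|\xi-t|\,\Pi(dt).$$

Taking $T_n$ to be the median of $\Pi_n$ shows that the last term is $E|\xi|$. Taking the sample minimum shows that it is finite. If $T$ has the law of $\xi$, equality holds, so $T$ is almost surely the median of $\Pi$. Thus $T_n-\xi\to_p0$. □

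We call an estimator $\tilde\theta_n$ *efficient at* $F\in\mathscr D_\alpha$ if

$$\frac{\tilde\theta_n-\theta}{a_n}\to_d\xi\quad(\alpha<2),\qquad\quad (\log n)^{1/2}\,\frac{\tilde\theta_n-\theta}{a_n}\to_d\mathscr N(0,1)\quad(\alpha=2).$$

The second limit is Woodroofe's, for a known density with $f'(0+)$ finite and positive. The term refers to these limit laws only. When $F$ has atoms or other irregularities, a statistician who knew their positions could do better.

**3. Limit law $\Psi_\alpha$, $0<\alpha<2$.** Let $\hat\Pi_n$ be the law of $(\vartheta-\theta)/a_n$ when $\vartheta$ has the density (1.3).

THEOREM 3.1. *Let $\hat\theta_n$ be computed from any remainder function $\phi$. Suppose that either*

(a) *$\alpha<1$ and $F\in\mathscr D_\alpha$, or*

(b) *$1\le\alpha<2$ and $F\in\mathscr D_\alpha(\phi)$.*

*Then $\|\hat\Pi_n-\Pi\|\to_p0$. In particular, $\hat\theta_n$ is efficient at $F$.*

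REMARK. If also $F\in\mathscr S_\alpha$, then (1.3) merges in total variation with the flat-prior posterior of a statistician who knows $f$. Moreover, $\Pi_n(-\infty,0]$ is exactly uniform on $(0,1)$, and hence so is $\Pi(-\infty,0]$. The quantiles of (1.3) are therefore asymptotically exact confidence limits whenever (a) or (b) holds.

For a random scale $s_n$ with $s_n/a_n\to_p1$, put $Y_{n,i}=(X_{(i)}-\theta)/s_n$. In the variable $t=(\vartheta-\theta)/s_n$, (1.3) is proportional to

$$\hat Z_n(t)=\exp\Big[\hat\Delta_nt+(\hat\alpha-1)\sum_{i=1}^k\{\log(1-t/Y_{n,i})+t/Y_{n,i}\}\Big],\qquad t<Y_{n,1}, \tag{3.1}$$

where $\hat\Delta_n=\hat\lambda s_n-(\hat\alpha-1)\sum_{i\le k}Y_{n,i}^{-1}$. The following lemma is also used in Section 4.

LEMMA 3.2. *Let $\alpha\ge1$, $F\in\mathscr D_\alpha(\phi)$, $k\to\infty$ and $5k\le N_n$. Put $s_n=k^{-1/\alpha}Q(k/\Gamma_{n+1})$. Then $s_n/a_n\to_p1$, $\max_{i\le k}|Y_{n,i}/Y_i-1|\to_p0$, and*

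$$\hat\alpha=\alpha+O_p(k^{-1/2}),\qquad \hat\lambda s_n=\alpha k^{1-1/\alpha}\{1+O_p(k^{-1/2})\}. \tag{3.2}$$

*Further, $\hat\Delta_n-\Delta(k^{1/\alpha})$ is $O_p(k^{1/2-1/\alpha})$ if $\alpha>1$, and $O_p(k^{-1/2}\log k)$ if $\alpha=1$.*

PROOF. Repeated halving and (2.1) give

$$|\ell(q)-\ell(p)|\le Ck^{-1/2}\{1+\log(p/q)\},\qquad 0<q\le p\le N_n/n.$$

With probability tending to 1, both $k/\Gamma_{n+1}$ and $\Gamma_{4k}/\Gamma_{n+1}$ are below $N_n/n$. Also $\Gamma_i/i$ is almost surely bounded away from 0 and $\infty$. It follows that $s_n/a_n\to_p1$ and that, uniformly in $i\le4k$,

$$\log(Y_{n,i}/Y_i)=\ell(\Gamma_i/\Gamma_{n+1})-\ell(k/\Gamma_{n+1})=O_p(k^{-1/2})\{1+\log(4k/i)\}. \tag{3.3}$$

This proves the second assertion. It also gives $Y_{n,jk}=(jk)^{1/\alpha}\{1+O_p(k^{-1/2})\}$ for $j=1,2,4$, and hence (3.2).

Let $\alpha>1$. Then $\sum_{i\le k}i^{-1/\alpha}\{1+\log(4k/i)\}=O(k^{1-1/\alpha})$, so (3.2) and (3.3) yield

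$$\hat\Delta_n=\alpha k^{1-1/\alpha}-(\alpha-1)\sum_{i\le k}Y_i^{-1}+O_p(k^{1/2-1/\alpha}).$$

Changing the range of summation from $i\le k$ to $\Gamma_i\le k$ affects $O_p(k^{1/2})$ terms, each of order $k^{-1/\alpha}$. This proves the last assertion for $\alpha>1$. For $\alpha=1$ it follows from (3.2), since $\Delta(y)=1$ and $\sum_{i\le k}Y_{n,i}^{-1}=O_p(\log k)$. □

PROOF OF THEOREM 3.1. It is enough to show that $\int|\hat Z_n-Z|\to_p0$. By passing to subsequences, we may treat convergence in probability as almost sure. We first check that

$$\hat\alpha\to\alpha,\qquad \hat\Delta_n\to\Delta,\qquad Y_{n,i}\to Y_i,\qquad Y_{n,i}\ge ci^\gamma\quad(i\le k) \tag{3.4}$$

for large $n$, with some $\gamma>1/2$ and some random $c>0$. In case (b) this follows from Lemma 3.2, with $\gamma=1/\alpha$.

In case (a), take $s_n=Q(1/\Gamma_{n+1})$ and $1<\gamma<1/\alpha$. Since $k\to\infty$ and $k/n\to0$, regular variation gives $Y_{n,i}\to Y_i$, $\hat\alpha\to\alpha$ and $\hat\lambda s_n\sim\alpha k/Y_{n,k}$. Potter's bounds give $Y_{n,i}\ge ci^\gamma$. Hence $\hat\lambda s_n\to0$, and dominated convergence gives $\hat\Delta_n\to(1-\alpha)\sum Y_i^{-1}=\Delta$.

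By (3.4), the factor $(1-t/Y_{n,1})^{\hat\alpha-1}1\{t<Y_{n,1}\}$ in (3.1) converges in $L^1$ on bounded intervals. The remaining factor converges uniformly on $[-M,(Y_1+Y_2)/2]$, because the terms of its series are $O(i^{-2\gamma})$. Thus $\int_{-M}^\infty|\hat Z_n-Z|\to0$ for each $M$.

It remains to bound $\hat Z_n$ by a function integrable at $-\infty$. If $\alpha<1$, choose $m$ with $m(1-\alpha)>2$. For large $n$ and $t<0$,

$$\hat Z_n(t)\le(1+|t|/Y_{n,m})^{m(\hat\alpha-1)}\le\{1+|t|/(2Y_m)\}^{-2}.$$

If $\alpha=1$, then for large $n$ and $t<0$,

$$\log\hat Z_n(t)\le t\Big(\hat\lambda s_n-|\hat\alpha-1|\sum_{i\le k}Y_{n,i}^{-1}\Big)\le t/2.$$

If $\alpha>1$, then $\log\hat Z_n$ is eventually concave. Its convergence at two points $t_1<t_2<0$ with $Z(t_1)<Z(t_2)$ gives a uniform exponential bound to the left of $t_1$. □

**4. Limit law $\Psi_\alpha$, $\alpha\ge2$.** In this range the accuracy of the estimator depends on $N_n$.

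THEOREM 4.1. *Let $F\in\mathscr D_\alpha(\phi)$, and let $\hat\theta_n$ be computed from $\phi$. If $\alpha=2$, then*

$$(\log N_n)^{1/2}(\hat\theta_n-\theta)/a_n\to_d\mathscr N(0,1).$$

*If $\alpha>2$, then $\hat\theta_n-\theta=O_p(a_nN_n^{1/\alpha-1/2})$.*

For $\alpha=2$, Smith (1987, Theorem 6.1) obtained this variance with $\alpha$ known. For $\alpha>2$ the rate agrees with that of Hall (1982) and Smith (1987, Section 5). The main result of this section is that neither can be improved.

THEOREM 4.2. *Let $\alpha\ge2$, let $\phi$ be a remainder function and let $\tilde\theta_n$ be any estimator. In each of the following statements, $F$ can be chosen in $\mathscr S_\alpha\cap\mathscr D_\alpha(\phi)$ with $L(0+)$ finite and positive.*

(a) *Let $\alpha=2$, and let $w(x)\ge0$ be a bounded, continuous, nondecreasing function of $|x|$. There is an $F$ such that*

$$\limsup_{n\to\infty}Ew\{(\log N_n)^{1/2}(\tilde\theta_n-\theta)/a_n\}\ge\int w\,d\Phi.$$

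(b) *Let $\alpha=2$. Suppose that $v_n^{1/2}(\tilde\theta_n-\theta)/a_n\to_d\mathscr N(0,1)$ throughout $\mathscr P_2$, where $\limsup v_n/\log N_n>1$. Then there is an $F$ such that $(\log N_n)^{1/2}(\tilde\theta_n-\theta)/a_n\to_p-\infty$ along a subsequence.*

(c) *Let $\alpha>2$. For some $\delta>0$ depending only on $\alpha$, there is an $F$ such that*

$$\limsup_{n\to\infty}P\{|\tilde\theta_n-\theta|\ge\delta a_nN_n^{1/\alpha-1/2}\}\ge1/4.$$

Part (a) answers Problem 2. When $L(x)=C+O(x^\beta)$, the highest efficiency that can be guaranteed is

$$\lim\frac{\log N_n}{\log n}=\frac{\beta}{1+\beta}. \tag{4.1}$$

For $\beta=1$, half the information is lost. There is also an optimal threshold, in the sense that $\log N\sim\log N_n$ is required. With that threshold, Smith's estimator is optimal among all procedures.

Part (b) shows that an estimator which improves on the variance at the pure laws loses the rate elsewhere. In part (c) we have $a_n\asymp n^{-1/\alpha}$ and $N_n/n\to0$. Hence, for $\alpha>2$, no estimator is $n^{1/2}$-consistent throughout any $\mathscr D_\alpha(\phi)$. Theorem 4.2 is proved in Section 6.

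PROOF OF THEOREM 4.1. Put $J=\sum_{i\le k}i^{-2/\alpha}$. Then $J\sim\log k$ for $\alpha=2$, and $J\asymp k^{1-2/\alpha}$ for $\alpha>2$. Since $J\to\infty$ and $\Gamma_i/i\to1$, Lemma 3.2 gives $J^{-1}\sum_{i\le k}Y_{n,i}^{-2}\to_p1$. Expanding (3.1),

$$\log\hat Z_n(uJ^{-1/2})=uJ^{-1/2}\hat\Delta_n-(\alpha-1)u^2/2+o_p(1),$$

uniformly for bounded $u$. By Lemma 3.2 and (2.3), $J^{-1/2}\hat\Delta_n$ is bounded in probability, and it is asymptotically standard normal when $\alpha=2$.

With probability tending to 1, the left side is concave in $u$. The approximation therefore holds in $L^1(du)$ after exponentiation. Taking medians,

$$J^{1/2}(\hat\theta_n-\theta)/s_n=(\alpha-1)^{-1}J^{-1/2}\hat\Delta_n+o_p(1). \tag{4.2}$$

Both assertions follow. □

**5. A necessary and sufficient condition for efficiency.** Each $F\in\mathscr D_\alpha$ has some remainder function. One might therefore hope to remove $\phi$ from Theorem 3.1(b) by choosing the threshold from the data. The next theorem shows that neither this nor any other device can succeed.

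THEOREM 5.1. *Let $1\le\alpha\le2$, and put $d_n=1$ if $\alpha<2$ and $d_n=(\log n)^{1/2}$ if $\alpha=2$. Suppose that $\tilde\theta_n$ is efficient at every member of $\mathscr P_\alpha$. Then there is a remainder function $\phi_0$ with the following property. For every remainder function $\phi$ that is not $O(\phi_0)$, there is an $F\in\mathscr S_\alpha\cap\mathscr D_\alpha(\phi)$ such that*

$$d_n(\tilde\theta_n-\theta)/a_n\to_p-\infty\quad\text{along a subsequence.}$$

*If $\alpha>1$, we may take $L(0+)$ finite and positive. If $\alpha=2$, we may take $\phi_0(p)=o(p^\beta)$ for every $\beta$, and $L$ infinitely differentiable on $[0,\infty)$.*

COROLLARY 5.2. *Let $\alpha\le2$ and let $\mathscr R$ be any nonempty family of remainder functions. An estimator that is efficient throughout $\bigcup_{\phi\in\mathscr R}\mathscr D_\alpha(\phi)$ exists*

(a) *always, if $\alpha<1$;*

(b) *if and only if there is a remainder function $\phi_0$ with $\phi=O(\phi_0)$ for all $\phi\in\mathscr R$, if $1\le\alpha<2$;*

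(c) *if and only if there is such a $\phi_0$ with $\phi_0(p)=o(p^\beta)$ for every $\beta$, if $\alpha=2$.*

*In particular, efficient estimation on the whole of $\mathscr D_\alpha$ is possible if and only if $\alpha<1$.*

PROOF. For sufficiency, compute $\hat\theta_n$ from $\phi_0$, or from any remainder function in case (a), and apply Theorems 3.1 and 4.1. In case (c), (2.1) gives $\log N_n\sim\log n$.

Necessity follows from Theorem 5.1, because the union contains $\mathscr P_\alpha$. For the last assertion, observe that $\phi_0^{1/2}$ is never $O(\phi_0)$. □

REMARK. The two critical indices have a simple origin. The order statistics far from the endpoint contribute to the score through $\sum Y_i^{-1}$, and to its variance through $\sum Y_i^{-2}$. The second series converges for $\alpha<2$. The first converges only for $\alpha<1$, and beyond that the score contains a centring term which depends on $L$.

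**6. Proofs of the lower bounds.** Each unfavourable $F$ is built by modifying a pure law infinitely often, at successively smaller scales.

6.1. *Perturbations.* Fix an infinitely differentiable, nonincreasing function $\chi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Let $F\in\mathscr P_\alpha$. Let $q>0$ and $b\ge1$ be such that $Q$ is an exact power on $(0,e^bq]$. We call $q$ the *level* and $e^bq$ the *reach* of the two perturbations that follow.

A *compression*, with parameter $m>0$, is the law $G$ defined by

$$G^{-1}(p)=\theta+Q(p)\exp[-m\chi\{b^{-1}\log(p/q)\}].$$

Its *size* is $mb^{-1}\sup|\chi'|$.

A *displacement* has $b=1$ and is defined by

$$G^{-1}(p)=\theta+Q(p)+\eta Q(q)\chi\{\log(p/q)\}.$$

Here $|\eta|\le\eta_0$, where $\eta_0\le1/2$ is chosen, depending only on $\alpha$, so that $G^{-1}$ has a positive derivative. Its *size* is $4|\eta|$. A displacement moves the endpoint by $\eta Q(q)$. It leaves $\ell(p)$ unchanged for $p\le q$, and changes it by at most $2|\eta|Q(q)/Q(p)$ for $p>q$.

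In both cases $G\in\mathscr P_\alpha$, $\omega_G=0$ on $(0,q]$, and $\omega_G-\omega_F$ is at most the size. The quantile function is unchanged above the reach, so $\|G-F\|$ is at most the reach. As the reach tends to 0, we have $\theta(G)\to\theta(F)$, and $\ell_G\to\ell_F$ uniformly on $[p,1)$ for each $p>0$.

LEMMA 6.1. *Let $F_0\in\mathscr P_\alpha$. For $j=1,2,\dots$, let $F_j$ be a perturbation of $F_{j-1}$ with level $q_j$ and size at most $\phi(q_j)$, and let $n_j\ge1/q_j$ be an integer. If each reach is below a positive bound determined by the earlier choices, then $F_j$ converges to some $F\in\mathscr S_\alpha\cap\mathscr D_\alpha(\phi)$, and*

$$n_j\|F-F_j\|\to0,\qquad \frac{a_{n_j}(F)}{a_{n_j}(F_j)}\to1,\qquad \frac{n_j|\theta(F)-\theta(F_j)|}{a_{n_j}(F_j)}\to0. \tag{6.1}$$

*If all the perturbations are displacements, or all are compressions whose parameters $m$ are summable, then $L(0+)$ is finite and positive.*

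PROOF. Write $\theta_j,Q_j,\ell_j$ for the quantities belonging to $F_j$. At step $j\ge2$, require the reach to be below $2^{-j}/n_{j-1}$, and so small that

$$\sup_{p\ge1/(2n_{j-1})}|\ell_j(p)-\ell_{j-1}(p)|\le2^{-j}\phi(1/n_{j-1}),\qquad |\theta_j-\theta_{j-1}|\le2^{-j}\min_{1\le i<j}\frac{a_{n_i}(F_i)}{n_i}.$$

Then $\theta_j\to\theta$ and $\ell_j\to\ell$, say. For each $p$, the value $F_j^{-1}(p)$ is eventually equal to $F^{-1}(p)=\theta+p^{1/\alpha}e^{\ell(p)}$.

Let $q_j<p\le q_{j-1}$. Then $\omega_{F_{j-1}}(p)=0$, step $j$ adds at most $\phi(q_j)\le\phi(p)$, and all later steps together add at most $2\phi(p)$. So the oscillation of $\ell$ is $O(\phi)$. In particular $p^{1/\alpha}e^{\ell(p)}\to0$, so $\theta$ is the endpoint of $F$ and $F\in\mathscr D_\alpha(\phi)$. The three relations in (6.1) follow by summing the bounds imposed at the later steps.

On $[q_j,q_{j-1}]$ we have $F^{-1}=F_j^{-1}$, and $Q/Q_j\to1$ uniformly there. Write $D=p\,d/dp$. Since the sizes tend to 0, $DQ/Q\to\alpha^{-1}$ and $D^2Q/Q\to\alpha^{-2}$. At $x=Q(p)$, therefore,

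$$\frac{xf'(x)}{f(x)}=\frac{Q}{DQ}\Big(1-\frac{D^2Q}{DQ}\Big)\to\alpha-1.$$

Outside any neighbourhood of $\theta$, $F$ agrees with $F_j$ for large $j$. Hence $F\in\mathscr S_\alpha$.

Finally, a displacement preserves the constant value of $\ell$ near 0 and changes $\ell$ elsewhere by at most its size. A compression changes $\ell$ by at most $m$. The last assertion follows. □

By (6.1), a lower bound on the normalised error under $F_j$ at sample size $n_j$ carries over to $F$ as $j\to\infty$.

6.2. *Proof of Theorem 4.2.* Let $F\in\mathscr P_\alpha$ with $\alpha\ge2$, and let $K=K_n\to\infty$ with $K/n\to0$. Write $G_{n,t}$ for the displacement of $F$ at level $K/n$ with $\eta=tK^{-1/\alpha}$. It has endpoint $\theta+ta_n$ and the same $a_n$ as $F$.

LEMMA 6.2. (a) *If $\alpha>2$ and $\eta$ is small, the squared Hellinger distance between $F$ and $G_{n,t}$ is at most $C_\alpha K\eta^2/n$.*

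(b) *If $\alpha=2$ and $t=u(\log K)^{-1/2}$ with $u$ fixed, then under $F$ the log likelihood ratio of $G_{n,t}$ to $F$, for $n$ observations, is $uV_n-u^2/2+o_p(1)$. Here $V_n\to_d\mathscr N(0,1)$, and $V_n$ does not depend on $u$.*

PROOF. Let $g_t/n$ be the density of $y=(X-\theta)/a_n$ under $G_{n,t}$, and put $R=K^{1/\alpha}$. The displacement acts by the map $y\mapsto y+t\chi\{\alpha\log(y/R)\}$. Hence

$$g_t(y)=\alpha(y-t)_+^{\alpha-1}\quad(y\le R/2),\qquad \frac{g_t(y)}{g_0(y)}=1+O(|t|/R)\quad(R/2<y\le2R),$$

and $g_t=g_0$ beyond $2R$.

For $\alpha>2$, the square of the derivative of $y^{(\alpha-1)/2}$ has integral $O(R^{\alpha-2})$ over $(0,R)$. Each of the first two ranges therefore contributes $O(t^2R^{\alpha-2})=O(K\eta^2)$ to $\int(g_t^{1/2}-g_0^{1/2})^2$. This proves (a).

For (b), put $\zeta_i=g_t(y_i)/g_0(y_i)-1$. With probability tending to 1, $\zeta_i=-t/y_i$ for every $y_i\le R/2$. There are $O_p(R^2)$ observations below $2R$, and $\sum_{y_i\le R/2}y_i^{-2}=\log K+O_p(1)$. So $\max|\zeta_i|\to_p0$ and $\sum\zeta_i^2\to_pu^2$.

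In $\sum\zeta_i$, the terms with $y_i\le1$ contribute $O_p(t)$. The other terms have total mean $\int_1^\infty(g_t-g_0)=1-(1-t)^2=O(t)$, and those with $y_i>R/2$ have total variance $O(t^2)$. Thus $\sum\zeta_i=uV_n+o_p(1)$, where $-(\log K)^{1/2}V_n$ is the centred sum of the variables $y_i^{-1}1\{1<y_i\le R/2\}$. These variables are bounded and their sum has variance $\log K+O(1)$, so $V_n\to_d\mathscr N(0,1)$. Expanding $\sum\log(1+\zeta_i)$ completes the proof. □

LEMMA 6.3. *Let $\alpha=2$. For each $\sigma\in(0,1)$ and integer $j\ge1$ there is a $u=u(\sigma,j)$ with the following property. Suppose that, under $F$, $T_n=(\log K)^{1/2}\{\tilde\theta_n-\theta(F)\}/a_n$ satisfies*

$$\limsup P(T_n>x)\le1-\Phi(x/\sigma),\qquad x>0.$$

*Then, under $G_{n,t}$ with $t=u(\log K)^{-1/2}$, we have $P(T_n-u\le-j)\ge1-1/j$ for all large $n$. The same holds along subsequences.*

PROOF. Let $u>j$. By Lemma 6.2(b) and the Neyman–Pearson lemma, the upper limit of $P(T_n>u-j)$ under $G_{n,t}$ is at most $1-\Phi\{(u-j)/\sigma-u\}$. This tends to 0 as $u\to\infty$. □

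To prove Theorem 4.2, take $K=N_n+1$. By (2.1), $K^{-1/2}<\phi(K/n)$. Hence, for $\alpha=2$, fixed $u$ and large $n$, the displacement in Lemma 6.2(b) has size at most $\phi(K/n)$.

For (a) we use the local asymptotic minimax theorem [van der Vaart and Wellner (1996), Theorem 3.11.5]. Under the expansion in Lemma 6.2(b), it states that every sequence of statistics $T_n$ satisfies

$$\sup_U\,\liminf_{n\to\infty}\,\max_{u\in U}E_uw(T_n-u)\ge\int w\,d\Phi,$$

where the supremum is over finite sets $U$. So, given $F_{j-1}$ and any sufficiently large $n_j$, some displacement $F_j$ of the permitted size has risk at least $\int w\,d\Phi-1/j$ at $n_j$. Lemma 6.1 now gives (a), since $w(Ax+B)\to w(x)$ uniformly in $x$ as $A\to1$ and $B\to0$.

For (b), choose $\sigma<1$ and a subsequence on which $\log K\le\sigma^2v_n$. Lemma 6.3 applies along it at every member of $\mathscr P_2$. It supplies $F_j$ and $n_j$ at each step, and Lemma 6.1 gives (b).

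For (c), take $\eta=4\delta K^{-1/2}$ with $\delta\le1/16$, so that the size is at most $\phi(K/n)$. By Lemma 6.2(a), we can choose $\delta$ so small that the two laws of the sample are within total variation distance $1/2$. Their endpoints differ by $4\delta a_nK^{1/\alpha-1/2}$. Under one of the two laws, therefore, the error is at least half this amount with probability at least $1/4$. Take that law as $F_j$, regarding $F_{j-1}$ as a displacement of itself with $\eta=0$. Lemma 6.1 gives (c). □

6.3. *Proof of Theorem 5.1.* The proof has three steps.

*Step 1: reduction to equivariant estimators when $\alpha<2$.* Let $U$ be uniform on $(0,1)$ and independent of the sample $\mathbf X$. The estimator

$$\theta_n'=\tilde\theta_n(\mathbf X-X_{(1)}+U)+X_{(1)}-U$$

is location equivariant. If $\theta=0$, then given $\mathbf X$ the shift $U-X_{(1)}$ is within total variation distance $\min(1,X_{(1)})$ of the uniform law on $(0,1)$. So the law of the error of $\theta_n'$ is within $o(1)$ of that of $\tilde\theta_n$, averaged over the translates of $F$ with endpoints in $(0,1)$.

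It follows that $\theta_n'$ is efficient on $\mathscr P_\alpha$. Conversely, suppose its normalised error tends in probability to $-\infty$ along a subsequence at $F$. Then, along a further subsequence, the same is true of $\tilde\theta_n$ at almost every one of these translates. We may therefore assume that $\tilde\theta_n$ is equivariant when $\alpha<2$.

*Step 2: a single perturbation.* Put $\delta_j(p)=1/j$ if $\alpha<2$, and $\delta_j(p)=p^j$ if $\alpha=2$. For each $j$ we define perturbations $H_{j,n}$, at levels $q_{j,n}\ge1/n$, whose parameters do not depend on $F$. They will have the following property. For each $F\in\mathscr P_\alpha$ and all large $n$, the size is at most $\delta_j(q_{j,n})$, and under $G=H_{j,n}F$,

$$P\big[d_n\{\tilde\theta_n-\theta(G)\}/a_n(G)\le-j\big]\ge1-1/j. \tag{6.2}$$

For $\alpha=2$, use the displacement of Lemma 6.3 with $\sigma^2=2j/(2j+1)$ and $K=n^{\sigma^2}$. Its level is $q_{j,n}=n^{-1/(2j+1)}$, and its size is $o(K^{-1/2})=o(q_{j,n}^j)$.

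For $1\le\alpha<2$, use a compression at level $q_{j,n}=K/n$, where $K\ge1$, $m$ and $b$ depend only on $j$ and are chosen below. Let $\hat\theta_n$ be computed from any remainder function. Under $F$, Proposition 2.1(b) and Theorem 3.1 give

$$\tilde\theta_n-\hat\theta_n=o_p(a_n(F)). \tag{6.3}$$

The ratio $dG/dF$ is bounded uniformly in $n$, and equals 1 outside a set of probability $e^bK/n$. The likelihood ratio for $n$ observations therefore has a bounded second moment. Hence (6.3) also holds under $G$.

We next find the limit of $\hat\theta_n$ under $G$. In the representation (2.2), the compression changes only a bounded number of order statistics. It eventually has no effect on $\hat\alpha$ or $\hat\lambda$, and in the limit it replaces $Y_i$ by

$$Y_i^*=Y_i\exp[-m\chi\{b^{-1}\log(\Gamma_i/K)\}]\le Y_i.$$

The proof of Theorem 3.1 thus shows that $(\hat\theta_n-\theta)/a_n(F)$ converges in probability to the median $\xi^*$ of the density proportional to

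$$Z^*(t)=Z(t)\prod_i\Big(\frac{1-t/Y_i^*}{1-t/Y_i}\Big)^{\alpha-1},\qquad t<Y_1^*.$$

Only finitely many factors differ from 1. Since $a_n(G)=e^{-m}a_n(F)$, (6.2) will follow if $P(e^m\xi^*\le-j-1)>1-1/j$.

If $\alpha=1$, then $\xi^*=Y_1^*-\log2$, so $e^m\xi^*=Y_1-e^m\log2$ whenever $\Gamma_1\le K$. Take $K$ and $m$ large, and then take $b$ so large that the size is at most $1/j$.

If $1<\alpha<2$, take $b=1$, and take $m\le2^{-j}$ so small that the size is at most $1/j$. For fixed $t<0$,

$$(\log Z^*)'(t)\le(\log Z)'(t)-(\alpha-1)\sum_{\Gamma_i\le K}\Big(\frac1{e^{-m}Y_i-t}-\frac1{Y_i-t}\Big).$$

The right side tends almost surely to $-\infty$ as $K\to\infty$, because $\sum Y_i^{-1}=\infty$. Choose $K$ so that $(\log Z^*)'(-j-2)\le-1$ with probability greater than $1-1/j$. On this event, concavity gives $Z^*(t+1)\le e^{-1}Z^*(t)$ for $t\ge-j-2$. The interval $(-j-1,\infty)$ then carries at most a fraction $e^{-1}$ of the mass, so $\xi^*\le-j-1$. This establishes (6.2).

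*Step 3: the function $\phi_0$.* Fix $F_0\in\mathscr P_\alpha$. Only countably many laws can be obtained from $F_0$ by finitely many of the operations $H_{j,n}$. List them, including $F_0$, as $G_1,G_2,\dots$.

For fixed $j$ we have $q_{j,n}\downarrow0$ and $q_{j,n+1}/q_{j,n}\to1$. We can therefore choose $1/2>p_1>p_2>\cdots\to0$ with the following property. For each $p\le p_j$ there is an $n$ such that:

- $p\le q_{j,n}\le2p$;
- $H_{j,n}$ has reach at most $1/j$ and size at most $\delta_j(q_{j,n})$;
- for every $i\le j$, the law $H_{j,n}G_i$ is defined and satisfies (6.2).

Set $\phi_0(p)=\delta_j(2p)$ for $p_{j+1}<p\le p_j$, and $\phi_0(p)=1$ for $p>p_1$. This is a remainder function. When $\alpha=2$ it is $o(p^\beta)$ for every $\beta$.

Suppose that $\phi$ is not $O(\phi_0)$. Then $\phi(p)\ge\phi_0(p)$ for arbitrarily small $p$. Suppose the construction of Lemma 6.1 has reached the law $G_i$. Take such a $p$, let $j$ satisfy $p_{j+1}<p\le p_j$, and let $n$ be as above. By taking $p$ small, we ensure that $j$ exceeds $i$ and all values of $j$ used before, and that the reach is as small as the lemma requires. The size of $H_{j,n}$ is at most

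$$\delta_j(2p)=\phi_0(p)\le\phi(p)\le\phi(q_{j,n}).$$

We may therefore take $H_{j,n}G_i$ as the next law and $n$ as the next sample size. Lemma 6.1 and (6.2) give the required $F$, with $L(0+)$ finite and positive if $\alpha>1$.

Finally, let $\alpha=2$. Denote the successive levels, parameters and indices by $q_i$, $\eta_i$ and $j_i$. For some $c>0$ and all small $z\ge0$,

$$F^{-1}(z^2)=\theta(F_0)+cz+c\sum_i\eta_iq_i^{1/2}\chi\{\log(z^2/q_i)\},$$

with the value at $z=0$ understood as a limit. Here $|\eta_i|\le q_i^{j_i}$, $j_i\to\infty$, and $q_i$ decreases at least geometrically. So the series may be differentiated term by term any number of times, and each term has derivative 0 at $z=0$. By the inverse function theorem, $F^{1/2}(\theta+x)$ is infinitely differentiable up to $x=0$, with positive derivative there. Hence $L$ is infinitely differentiable on $[0,\infty)$. □

**7. Smooth factors and the choice of threshold.** When $L$ has a Taylor expansion, its leading terms can be estimated. We now find how much of the loss in (4.1) this recovers. In the following theorem the value $\alpha=2$ is taken as known.

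THEOREM 7.1. *Let $\alpha=2$, and consider laws with $L(0+)$ finite and positive.*

(a) *Let $\beta>0$ be given. There is an estimator $\bar\theta_n$ such that*

$$(\log n)^{1/2}(\bar\theta_n-\theta)/a_n\to_d\mathscr N(0,\,1+1/\beta)$$

*whenever $L(x)$ is an unknown polynomial plus $O(x^\beta)$. On this class the variance cannot be improved, in the sense of Theorem 4.2(a).*

(b) *No estimator is efficient at every $F$ for which $L$ is infinitely differentiable on $[0,\infty)$.*

(c) *There is an estimator that is efficient at every $F$ for which $L$ is analytic at 0.*

PROOF. The class in (a) contains $\mathscr D_2(p^{\beta/2})$, which gives the lower bound. Part (b) follows from Theorem 5.1 with $\phi=\phi_0^{1/2}$.

For the upper bound in (a), let $m=\lceil\beta\rceil$ and $k=\lfloor n^{\beta/(1+\beta)}\rfloor$. Let $\hat P$ be the polynomial of degree at most $m$ with $\hat P(j)=X_{(j^2k)}$ for $1\le j\le m+1$. Define $\bar\theta_n$ as the median of (1.3) with

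$$\hat\alpha=2,\qquad \hat\lambda=\int_0^1\frac{2kv\,dv}{\hat P(v)-\hat P(0)}.$$

If this integral is not finite and positive, put $\bar\theta_n=X_{(1)}$.

Inversion of $F$ gives $Q(p)=\sum_{j=1}^mc_jp^{j/2}+O(p^{(1+\beta)/2})$ with $c_1>0$. Put

$$s_n=c_1\Gamma_{n+1}^{-1/2},\qquad h(y)=\sum_{j=1}^m(c_j/c_1)\,\Gamma_{n+1}^{-(j-1)/2}y^j.$$

On the range $0<y\le(m+2)k^{1/2}$, both $h(y)/y$ and $h'(y)$ tend uniformly to 1. For $Y_i$ in this range,

$$Y_{n,i}=h(Y_i)\{1+O(k^{-1/2})\}. \tag{7.1}$$

Since $E|Y_i-i^{1/2}|\le1$, the polynomial $\{\hat P(v)-\theta\}/s_n-h(vk^{1/2})$ is $O_p(1)$ at $v=1,\dots,m+1$. Its derivative is therefore $O_p(1)$ uniformly on $[0,1]$, and

$$\{\hat P(v)-\hat P(0)\}/s_n=h(vk^{1/2})\{1+O_p(k^{-1/2})\},$$

uniformly in $0<v\le1$. Together with (7.1), this gives

$$\hat\Delta_n=\int_0^{k^{1/2}}\frac{2y\,dy}{h(y)}-\sum_{Y_i\le k^{1/2}}\frac1{h(Y_i)}+O_p(1). \tag{7.2}$$

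On $(0,k^{1/2}]$, the function $1/h(y)-1/y$ has supremum and total variation $O(n^{-1/2})$. The counting function of the $Y_i$ differs from $y^2$ there by $O_p(k^{1/2})$, uniformly. Integration by parts therefore allows us to replace $h(y)$ by $y$ in (7.2). Thus $\hat\Delta_n=\Delta(k^{1/2})+O_p(1)$, and the argument leading to (4.2) proves (a).

For (c), use the same estimator with $m=m_n\to\infty$ and $k=\lfloor n^{1-2/m}\rfloor$. Let $A_m$ bound the derivative on $[0,1]$ of every polynomial of degree at most $m$ that is bounded by 1 at $1,\dots,m+1$. Let $m$ grow so slowly that $m(1+A_m)\le(\log n)^{1/4}$.

Now $Q(p)=\sum_{j\ge1}c_jp^{j/2}$ near 0, with $|c_j|\le B^j$ for some $B$. Since $(m+2)(k/n)^{1/2}\to0$, the estimates for $h$ hold uniformly in $m$. The relative error in (7.1) is $O[\{2B(m+2)\}^m/n]=o(k^{-1/2})$. The term $O_p(1)$ in (7.2) becomes $O_p\{m(1+A_m)\}$, which is $o_p\{(\log n)^{1/2}\}$. As $\log k\sim\log n$, (4.2) proves (c). □

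Theorem 4.2(b) shows that, under an $O(x^\beta)$ condition alone, no estimator has the optimal normal limit for two values of $\beta$ at once. If the remainder is known to have exact power order, its exponent need not be supplied. We use a stopping rule of the kind introduced by Drees and Kaufmann (1998).

PROPOSITION 7.2. *Let $\alpha\le2$ and $\ell(p)=c+Dp^\rho+o(p^\rho)$, where $\alpha$, $c$, $D\ne0$ and $\rho>0$ are all unknown. Let $k^*$ be the least power of 2 in $[(\log n)^3,n/8]$ such that*

$$|r_{2k^*}-r_{k^*}|>(k^*)^{-1/2}\log n,$$

*or the largest power of 2 in that interval if there is none. With $k=\lfloor k^*/(\log n)^2\rfloor$, the conclusions of Theorems 3.1 and 4.1 hold for $\phi(p)=p^\rho$.*

PROOF. By the law of the iterated logarithm, with probability tending to 1 we have $|\Gamma_i-i|\le(i\log n)^{1/2}$ for all $i\le n+1$. On this event, uniformly for $(\log n)^3\le k\le n/\log n$,

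$$r_{2k}-r_k=\{B+o(1)\}(k/n)^\rho+O\{(k^{-1}\log n)^{1/2}\},$$

where $B=2^{1/\alpha}D(2^\rho-1)^2(2^{1/\alpha+\rho}-1)/(2^{1/\alpha}-1)\ne0$. So $k^*$ lies between two constant multiples of $(n^\rho\log n)^{2/(1+2\rho)}$.

The chosen $k$ is then one of a bounded number of nonrandom sequences. These sequences have bounded ratios, are $o(N_n)$, and satisfy $\log k\sim\log N_n$. Lemma 3.2 and the proofs of the two theorems apply to each. For $\alpha<2$ they have the same limit $\Pi$ in probability. For $\alpha=2$ their values of $\Delta(k^{1/2})$ differ by $O_p(1)$, so by (4.2) the resulting estimators are asymptotically equivalent. □

**8. Concluding remarks.** Efficient estimation of an endpoint needs no knowledge of the slowly varying factor when $\alpha<1$. It needs some bound on the remainder when $1\le\alpha<2$. At $\alpha=2$, a remainder bound suffices only if it is smaller than every power.

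For $1\le\alpha<2$, the obstruction concerns exact efficiency. If $k$ is held fixed in (1.2) and (1.3), the normalised error has one limit law throughout $\mathscr D_\alpha$, namely that obtained by replacing the order statistics by the $Y_i$. By the proof of Theorem 3.1, this law tends to that of $\xi$ as $k\to\infty$. The efficient law can therefore be approached as closely as we wish on the whole domain. Theorem 5.1 says that an estimator which reaches it on the pure class must lose the rate $a_n$ somewhere. At $\alpha=2$, by contrast, the loss in (4.1) is a fixed fraction.

Two questions remain. For $\alpha>2$ we have found the optimal rate but not an optimal constant, which would require a numerical bound on the remainder. Also, our upper bounds are for fixed $F$, and we have not studied how quickly the limits are approached when $\alpha$ is close to 1 or 2.

## REFERENCES

BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

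BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1987). *Regular Variation.* Cambridge Univ. Press.

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

COMPTON, S. and VALIANT, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

DEKKERS, A. L. M. and DE HAAN, L. (1989). On the estimation of the extreme-value index and large quantile estimation. *Ann. Statist.* **17** 1795–1832.

DEVROYE, L. (1983). On arbitrarily slow rates of global convergence in density estimation. *Z. Wahrsch. verw. Gebiete* **62** 475–483.

DREES, H. (1998). Optimal rates of convergence for estimates of the extreme value index. *Ann. Statist.* **26** 434–448.

DREES, H. and KAUFMANN, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. *Stochastic Process. Appl.* **75** 149–172.

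FRAGA ALVES, I., NEVES, C. and ROSÁRIO, P. (2017). A general estimator for the right endpoint with an application to supercentenarian women's records. *Extremes* **20** 199–237.

GOLDIE, C. M. and SMITH, R. L. (1987). Slow variation with remainder: Theory and applications. *Quart. J. Math. Oxford Ser.* (2) **38** 45–71.

HALL, P. (1982). On estimating the endpoint of a distribution. *Ann. Statist.* **10** 556–568.

HALL, P. and WANG, J. Z. (2005). Bayesian likelihood methods for estimating the end point of a distribution. *J. Roy. Statist. Soc. Ser. B* **67** 717–729.

HALL, P. and WELSH, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12** 1079–1084.

IBRAGIMOV, I. A. and HAS'MINSKII, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

JANSSEN, A. and REISS, R.-D. (1988). Comparison of location models of Weibull type samples and extreme value processes. *Probab. Theory Related Fields* **78** 273–292.

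PENG, L. and QI, Y. (2009). Maximum likelihood estimation of extreme value index for irregular cases. *J. Statist. Plann. Inference* **139** 3361–3376.

PICKANDS, J. (1975). Statistical inference using extreme order statistics. *Ann. Statist.* **3** 119–131.

PITMAN, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* **30** 391–421.

RITOV, Y. and BICKEL, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18** 925–938.

SMITH, R. L. (1987). Estimating tails of probability distributions. *Ann. Statist.* **15** 1174–1207.

SMITH, R. L. and WEISSMAN, I. (1985). Maximum likelihood estimation of the lower tail of a probability distribution. *J. Roy. Statist. Soc. Ser. B* **47** 285–298.

STONE, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

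VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

WANG, F., PENG, L., QI, Y. and XU, M. (2019). Maximum penalized likelihood estimation for the endpoint and exponent of a distribution. *Statist. Sinica* **29** 203–224.

WEISS, L. and WOLFOWITZ, J. (1973). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Statist.* **1** 944–947.

WOODROOFE, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist.* **43** 113–122.

WOODROOFE, M. (1974). Maximum likelihood estimation of translation parameter of truncated distribution. II. *Ann. Statist.* **2** 474–488.
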